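\documentclass[a4paper,fleqn]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assums}{Assumptions}
\newtheorem{hypos}[assums]{Hypotheses}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dp}{\overline{\mathcal{D}}_+}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}

\title{Peak minimization under an $L^1$ budget for a class of planar systems: sharp flux condition, saturation, and finitely many arcs for analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

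\begin{document}
\maketitle

\begin{abstract}
We minimize the peak of one coordinate of a planar control-affine system under an $L^1$ budget. Molina and Rapaport proved that the ``null-singular-null'' (NSN) strategy is optimal if the dynamics has several monotonicity properties, the control never saturates, and a certain flux is positive. We keep only transversality conditions and an exit property on the region where the uncontrolled coordinate grows. A saturated version of the NSN strategy is then optimal when the flux is non-negative. If, as in their setting, the lowest possible peak can always be achieved with a finite budget, this condition is also necessary for optimality from all initial states and for all budgets. For analytic dynamics we remove the flux condition altogether: some optimal solution consists of finitely many arcs, of four kinds, and their number is bounded locally uniformly in the initial state and the budget. Three epidemic models illustrate the results.
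\end{abstract}

\section{Introduction}

Control problems whose criterion is the maximum of a state variable can be described by a Bellman equation \cite{BI} or recast as state constrained Mayer problems \cite{MRR}, but few of them have been solved. The best understood case is the SIR model with a controlled transmission rate. There it is optimal to wait until the prevalence reaches a certain level, to hold it at this level, and to stop acting at herd immunity. This ``null-singular-null'' (NSN), or ``filling the box'', strategy was found by Miclo, Spiro and Weibull \cite{MSW} for a prescribed peak, and by Molina and Rapaport \cite{MR22} for a prescribed budget. Goreac and Rapaport \cite{GR} studied the duality between the two formulations. For the same model, controls too weak to hold the prevalence constant are treated in \cite{AFG,FGLX,GR}. Alutto et al.\ \cite{ACCFP} extended the result to transmission rates that depend on the state, under monotonicity conditions, and gave a numerical counterexample when these are dropped. The work closest to ours is that of Molina and Rapaport \cite{MR}, who proved with the clock form \cite{HL,Miele} that the NSN strategy is optimal for a class of planar systems. Their conditions are only sufficient. Our purpose is to determine when the strategy is optimal, and to describe what replaces it when it is not.

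\medskip

The setting is the following. The state $z=(x,y)$ obeys
\begin{equation}\label{sys}
\dot x=f_1(x,y)+g_1(x,y)u,\qquad \dot y=f_2(x,y)+g_2(x,y)u,\qquad u\in[0,1],
\end{equation}
where $f=(f_1,f_2)$ and $g=(g_1,g_2)$ are $C^1$ on an open set $\D\subset\Rset^2$. Controls are measurable, and all solutions are supposed to exist in $\D$ for $t\ge0$. For an initial state $z_0=(x_0,y_0)$ and a budget $K>0$, the problem is
\begin{equation}\label{P}
V(z_0,K):=\inf\Big\{\sup_{t\ge0}y(t)\;;\;\|u\|_1\le K\Big\},\qquad \|u\|_1:=\int_0^{+\infty}u(t)\,dt .
\end{equation}
Let $\D_+$, $\D_0$, $\D_-$ be the sets where $f_2$ is positive, null, negative, and put
\[
\Delta:=f_2g_1-f_1g_2,\qquad
\Phi:=\frac{\partial}{\partial x}\Big(\frac{f_1}{\Delta}\Big)+\frac{\partial}{\partial y}\Big(\frac{f_2}{\Delta}\Big).
\]
We call $\Phi$ the \emph{flux}. The main result of \cite{MR}, Proposition 4.1, requires $\Phi>0$ in $\D_+$ up to the height of the uncontrolled peak. It also requires monotonicity of $f_1$, $f_2$, $g_1$, $g_2$ and $f_2/\Delta$, the inequalities $f_1+g_1\le0$ and $f_2+g_2<0$ on $\D_+$ (the second one excludes saturation), and $\nabla f_2\cdot(f+g)\ge0$ on $\D_0$. We assume only that $f_1<0<\partial_xf_2$ on $\D_0$, that $\Delta<0$ on $\D_+\cup\D_0$, and that solutions with a finite budget reach $\D_0$ from $\D_+$, possibly in infinite time. Under these assumptions we prove the following.
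\begin{enumerate}
\item If $\Phi\ge0$, an explicit \emph{saturated NSN strategy} is optimal. It coincides with the NSN strategy when the control does not saturate. If $\Phi\le0$, it is optimal to act at full strength from the start and then stop (Theorem \ref{main}).
\item Suppose that from each state the lowest possible peak is achieved with a finite budget, as is the case in \cite{MR}. Then the saturated NSN strategy is optimal for all $z_0\in\D_+$ and all $K$ \emph{if and only if} $\Phi\ge0$ on $\D_+$ (Corollary \ref{iff}).
\item If $f$ and $g$ are analytic, then, with no condition on $\Phi$, some optimal solution consists of finitely many arcs on which $u=0$, $u=1$, $y=V(z_0,K)$ or $\Phi=0$. Their number is locally bounded in $(z_0,K)$ (Theorem \ref{finite}). The bound is not explicit.
\end{enumerate}

The proofs use coordinates in which the trajectories are exactly the monotone curves. One coordinate is the uncontrolled peak; first integrals of the uncontrolled dynamics also serve in \cite{ACCFP,MR22}. The third result is a counterpart of Sussmann's finiteness theorem for analytic time-optimal problems in the plane \cite{S}, which has no state constraint, and the use of subanalytic geometry for such questions goes back to his work. With a state constraint, local planar syntheses are known under non-degeneracy conditions \cite{BFLT}. We need no such condition on $\Phi$, nor on the contact between $f+g$ and the constraint. We also borrow two classical ideas: minimizers form a lattice \cite{T}, and minimal curves do not cross twice \cite{B}.

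\medskip

Section \ref{secass} states the assumptions and constructs the coordinates. The saturated NSN strategy is defined in Section \ref{secNSN}, and its optimality is characterized in Section \ref{secmain}. Section \ref{secan} deals with a flux of arbitrary sign. Section \ref{secK} is devoted to Kolmogorov dynamics and to examples. One of them shows that the optimality of the NSN strategy for the SIR model is lost under any positive vaccination rate.

\section{Assumptions and preliminary results}\label{secass}

We write $\Dp:=\D_+\cup\D_0$, and we call a solution \emph{free} when $u=0$. The following assumptions are in force in Sections \ref{secass} to \ref{secan}.

\begin{assums}\label{ass}\leavevmode
\begin{enumerate}[label=\roman*.]
\item On $\D_0$, one has $f_1<0$ and $\partial_xf_2>0$.
\item On $\Dp$, one has $\Delta<0$.
\item Every solution that starts in $\D_+$ with $\|u\|_1<+\infty$ reaches $\D_0$, or has a cluster point in $\D_0$ as $t\to+\infty$.
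\end{enumerate}
\end{assums}

\begin{rem}
Items i and ii follow from Assumptions 2 and 4 of \cite{MR}, where monotonicity is used as a sign condition on partial derivatives. Item iii is the exit property of \cite[Lemma 2.1]{MR}, stated there for null and optimal controls. It holds if these solutions remain in a compact subset of $\D$ while they are in $\D_+$, because $\int f_2\,dt$ is then bounded. This is how the boundedness assumption of \cite{MR} is used there.
\end{rem}

We rely on a standard compactness property of control-affine systems (see \cite[Section 2.8]{Sontag}).
\begin{itemize}
\item[(C)] Let $(z_n,u_n)$ be solutions whose initial states converge in $\D$. Along a subsequence, $u_n$ converges weakly-$*$ in $L^\infty$ to a control $u$ with $\|u\|_1\le\liminf\|u_n\|_1$, and $z_n$ converges to the corresponding solution, uniformly on bounded intervals.
\end{itemize}
In particular, the infimum in \eqref{P} is attained.

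On $\D_0$ one has $\nabla f_2\cdot f=f_1\partial_xf_2<0$. A free orbit therefore meets $\D_0$ at most once, transversally, passing from $\D_+$ to $\D_-$. So $u=0$ is optimal when $z_0\notin\D_+$, and we take $z_0\in\D_+$ from now on. Applying (C) to time shifts, we also see that
\begin{equation}\label{exit}
\text{a solution with $\|u\|_1<+\infty$ and a cluster point in $\D_0$ enters $\D_-$.}
\end{equation}
Hence the free solution from $z\in\Dp$ meets $\D_0$ at a finite time, which we denote by $-\tau(z)$. Its ordinate $H(z)$ at that time is the uncontrolled peak. One has $H\ge y$ on $\Dp$, with equality exactly on $\D_0$. We put $h_0:=H(z_0)$.

Each component of $\D_0$ is a $C^1$ graph $x=x_h(y)$. By transversality, $(H,\tau)$ extend to $C^1$ coordinates on the open set swept by the free orbits through this component, and $f=\partial_\tau$ there. These open sets are disjoint and cover $\Dp$. A curve in $\Dp$ stays in one of them, and a compact subset of $\Dp$ meets finitely many, so we may always work in a single one.

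\begin{lem}\label{leme}
The functions $e:=-\nabla H\cdot g$ and $w:=\nabla\tau\cdot(f+g)$ have continuous derivatives with respect to $\tau$. One has $e>0$ on $\Dp$ and, wherever $\Delta<0$,
\begin{equation}\label{de}
\partial_\tau e=|\Delta|\,\Phi\,e .
\end{equation}
\end{lem}

\begin{proof}
The free flow preserves $H$ and translates $\tau$. Along a free orbit, the row vectors $\nabla H$ and $\nabla\tau$ thus solve $\dot p=-p\,Df$. With $[f,g]:=Dg\,f-Df\,g$, this gives $\partial_\tau e=-\nabla H\cdot[f,g]$ and $\partial_\tau w=\nabla\tau\cdot[f,g]$.

Where $\Delta=\det(g,f)$ is negative, write $[f,g]=\alpha f+\kappa g$, so that $\partial_\tau e=\kappa e$. One has
\[
\nabla\Delta\cdot f=\det(Dg\,f,f)+\det(g,Df\,f)=(\kappa+\operatorname{div}f)\Delta .
\]
Hence $\Phi=\operatorname{div}(f/\Delta)=-\kappa/\Delta$, which proves \eqref{de}. On $\D_0$, the relations $\nabla H\cdot f=0$ and $H(x_h(y),y)=y$ give $\nabla H=(0,1)$, so $e=-g_2=\Delta/f_1>0$. The linear equation \eqref{de} propagates this sign to $\Dp$.
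\end{proof}

Along any solution in $\Dp$ one has $\dot H=-eu\le0$. Thus $e$ is the reduction of the future peak obtained per unit of budget, and by \eqref{de} the sign of $\Phi$ tells whether waiting improves it.

\begin{definition}
A \emph{$c$-trajectory} is a solution on a compact interval $[0,T]$ that lies in $\M_c:=\Dp\cap\{y\le c\}$ and satisfies $H(z(T))=c$. Its \emph{cost} is $\int_0^Tu\,dt$. We denote by $\A(z_0)$ the union, over all $c$, of the $c$-trajectories from $z_0$.
\end{definition}

A $c$-trajectory continued with $u=0$ has peak exactly $c$. We call a subset of $\Dp$ an \emph{upper set} if it contains, with each point, the free arc from this point to $\D_0$. Every compact subset of $\Dp$ lies in a compact upper set. The set $\A(z_0)$ is an upper set contained in $\{y\le h_0\}$. For $c\le h_0$, let
\[
W(c):=\inf\{\|u\|_1\;;\;\textstyle\sup_ty(t)\le c\},\qquad \I=\I(z_0):=\{c\le h_0\;;\;W(c)<+\infty\}.
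\]
The set $\I$ is a subinterval of $[y_0,h_0]$ that contains $h_0$. Formula \eqref{dual} below is an instance of the duality of \cite{GR}.

\begin{lem}\label{lemW}\leavevmode
\begin{enumerate}
\item Every solution with $\|u\|_1<+\infty$ and $\sup_ty(t)\le c\le h_0$ begins with a $c$-trajectory. For $c\in\I$, $W(c)$ is the least cost of a $c$-trajectory from $z_0$. The function $W$ is strictly decreasing and right-continuous on $\I$, and
\begin{equation}\label{dual}
V(z_0,K)=\min\{c\in\I\;;\;W(c)\le K\}.
\end{equation}
\item Let $X\subset\D_+$ be compact and $K_0>0$. The $c$-trajectories that start in $X$ and cost at most $K_0$ lie in a compact subset of $\Dp$ that does not depend on $c$.
\end{enumerate}
\end{lem}

\begin{proof}
1. By Assumption \ref{ass}.iii and \eqref{exit}, such a solution reaches $\D_0$. At the first time it does, $H=y\le c$, so $H$ has taken the value $c$ by then. By (C), the infimum $W(c)$ is attained and $W$ is right-continuous. If $c'<c$ are in $\I$, stopping a cheapest $c'$-trajectory when $H=c$ gives a $c$-trajectory. It is strictly cheaper, since $H$ does not change when $u=0$. Formula \eqref{dual} holds because the infimum in \eqref{P} is attained.

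2. By (C), it is enough to bound the durations. If they are unbounded, (C) gives a solution with $\|u\|_1\le K_0$ that starts in $X$, stays in $\Dp$ forever, and satisfies $y(s)\le H(z(t))$ for all $s,t\ge0$. By \eqref{exit} it has no cluster point in $\D_0$, so it reaches $\D_0$ at some time $s$. Then $H(z(t))\ge y(s)=H(z(s))$ for all $t$, which forces $u=0$ after time $s$. The solution thus enters $\D_-$, a contradiction.
\end{proof}

We now straighten the fields $f$ and $f+g$ simultaneously.

\begin{lem}\label{lemab}
Let $Q$ be a compact upper set. There are an open set $\Omega\supset Q$, on which $\Delta<0<e$, and $C^1$ coordinates $(a,b)$ on $\Omega$, where $a=-H$ and $b$ is strictly increasing in $\tau$, in which \eqref{sys} becomes
\begin{equation}\label{ab}
\dot a=e\,u,\qquad \dot b=\lambda\,(1-u),
\end{equation}
with $\lambda$ continuous and positive. Conversely, every compact curve in $\Omega$ along which $a$ and $b$ are non-decreasing is described by a solution, for a unique control.
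\end{lem}

\begin{proof}
In the coordinates $(a,\tau)$, one has $\dot a=eu$ and $\dot\tau=1-u+wu$. Choose a smooth function $\chi(a,\tau)$ with compact support in $\{\Delta<0<e\}$ that equals $1$ on an open set $\Omega\supset Q$. The function $v:=\chi w/e$, extended by zero, is continuous on $\Rset^2$, and so is $\partial_\tau v$. Let $b(a,\tau):=\theta(0)$, where $\theta'(s)=v(s,\theta(s))$ and $\theta(a)=\tau$. Then $b$ is $C^1$, $\lambda:=\partial_\tau b$ is positive, and $\partial_ab=-v\lambda$. This gives \eqref{ab} on $\Omega$.

Parameterize a monotone curve by $s=a+b$. Then $a$ and $b$ are Lipschitz, with $a',b'\ge0$ and $a'+b'=1$. Equations \eqref{ab} hold exactly when $dt/ds=a'/e+b'/\lambda$ and $u\,dt/ds=a'/e$. The first quantity lies between two positive constants, and $u\in[0,1]$.
\end{proof}

We call these monotone curves \emph{paths}, we identify a point with its coordinates $(a,b)$, and we write $z_0=(a_0,b_0)$. The words vertical, horizontal, above and below refer to the $(a,b)$ plane. Vertical segments correspond to $u=0$ and horizontal ones to $u=1$. A path is the graph of a non-decreasing function $b=\eta(a)$, completed by vertical segments, and its cost is
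\[
J(\eta)=\int\frac{da}{e(a,\eta(a))}.
\]
The form $da/e$ is the clock form $(f_2\,dx-f_1\,dy)/\Delta$ of \cite{MR}, since both vanish on $f$ and equal $1$ on $g$. If two paths lie over the same interval, and the region between them is in $\Omega$, then \eqref{de} gives
\begin{equation}\label{green}
J(\eta_1)-J(\eta_2)=\int\!\!\int_{\eta_1(a)}^{\eta_2(a)}\varrho(a,b)\,db\,da,\qquad \varrho:=-\partial_b\frac1e=\frac{|\Delta|}{\lambda e}\,\Phi .
\end{equation}

\section{The saturated NSN strategy}\label{secNSN}

Fix $c\in\I(z_0)$ and a compact upper set $Q$ that contains a $c$-trajectory from $z_0$. Let $a\in[a_0,-c]$. Along the free arc of abscissa $a$ that joins this trajectory to $\D_0$, the height $y$ increases strictly from a value at most $c$ to the value $-a\ge c$. This arc has thus a unique point of height $c$, which we write $(a,B_c(a))$. The function $B_c$ has a compact graph, so it is continuous. A path from $z_0$ to the line $a=-c$ is a $c$-trajectory if and only if it lies below the graph of $B_c$. We put
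\begin{equation}\label{eta}
\eta_c(a):=\min_{a\le a'\le-c}B_c(a'),\qquad a\in[a_0,-c].
\end{equation}

\begin{definition}
The \emph{saturated NSN strategy of level $c$} uses $u=0$ from $z_0$ to the point $(a_0,\eta_c(a_0))$, follows the graph of $\eta_c$ up to its end point $(x_h(c),c)\in\D_0$, and uses $u=0$ afterwards. Its cost is $\Lc(c):=J(\eta_c)$.
\end{definition}

\begin{prop}\label{propNSN}\leavevmode
\begin{enumerate}
\item The function $\eta_c$ defines the highest $c$-trajectory from $z_0$, and this trajectory does not depend on $Q$. On the graph of $\eta_c$, one has almost everywhere
\[
u=\begin{cases}1,&\text{if }y<c,\\ -f_2/g_2,&\text{if }y=c.\end{cases}
\]
If $f_2+g_2\le0$ on $\D_+\cap\{y=c\}$, then $\eta_c=B_c$, which is the NSN strategy of \cite{MR}.
\item If $\eta_c(a_0)>b_0$, then $c$ is not the least element of $\I$.
\item The function $W$ is continuous on $\I$.
\end{enumerate}
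\end{prop}

\begin{proof}
1. The function $\eta_c$ is continuous, non-decreasing and at most $B_c$. Any $c$-trajectory $\eta$ from $z_0$ in $\Omega$ satisfies $\eta(a)\le\eta(a')\le B_c(a')$ for $a\le a'$, hence $b_0\le\eta\le\eta_c$. So $\eta_c$ is the highest $c$-trajectory in $\Omega$, and it lies in the smallest upper set containing the given one. Enlarging $Q$ therefore leaves it unchanged.

Where $\eta_c<B_c$, the function $\eta_c$ is locally constant, so $u=1$. At almost every time at which $y=c$, one has $f_2+g_2u=\dot y=0$. Finally, $f+g=e\,\partial_a$ and $f=\lambda\,\partial_b$, so that
\begin{equation}\label{Bprime}
B_c'=-\frac{\lambda\,(f_2+g_2)}{e\,f_2}\qquad\text{for }a<-c .
\end{equation}
This gives the last assertion.

2. Extend $B_c$ and $\eta_c$ to the right of $-c$ by the constant $B_c(-c)$, and take a small $\varepsilon>0$. The points $(a,B_c(a)-\varepsilon)$ with $a\in[a_0,-c]$ lie in $\D_+\cap\{y<c\}$. By compactness, for $c'<c$ close to $c$, those with $a\in[a_0,-c']$ lie in $\D_+\cap\{y<c'\}$. Going up from such a point, the height $c'$ is reached before the graph of $B_c$ if $a\le-c$, and no later than $\D_0$ if $a>-c$. Moreover, $\D_0$ is a continuous graph through $(-c,B_c(-c))$. Hence $B_{c'}$ is defined on $[a_0,-c']$, and $B_{c'}-B_c\to0$ uniformly as $c'\uparrow c$. Defining $\eta_{c'}$ by \eqref{eta}, we get
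\begin{equation}\label{conv}
\sup|\eta_{c'}-\eta_c|\to0\quad\text{as }c'\uparrow c .
\end{equation}
If $\eta_c(a_0)>b_0$, then for $c'$ close to $c$ the graph of $\eta_{c'}$ lies in $\Omega$ and starts above $z_0$. Thus $c'\in\I$.

3. By Lemma \ref{lemW}, only left-continuity has to be shown. Let $c''<c$ be in $\I$, and let $Q$ contain a $c''$-trajectory and a cheapest $c$-trajectory $\eta$. For $c''<c'<c$, the function equal to $\min(\eta,\eta_{c'})$ on $[a_0,-c]$ and to $\eta_{c'}$ on $(-c,-c']$ defines a $c'$-trajectory. By \eqref{conv} and the inequality $\eta\le\eta_c$, its cost tends to $J(\eta)=W(c)$ as $c'\uparrow c$. As $W$ is decreasing, the claim follows.
\end{proof}

\begin{rem}
The strategy anticipates each portion of the line $y=c$ on which $f_2+g_2>0$: it switches to $u=1$ beforehand and passes underneath. There may be any number of such portions. For the SIR model there is at most one, and we recover the greedy control of \cite{AFG,GR}.
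\end{rem}

\section{An optimal synthesis and its converse}\label{secmain}

\begin{theo}\label{main}
Let Assumptions \ref{ass} hold.
\begin{enumerate}
\item Let $z_0\in\D_+$ and suppose that $\Phi\ge0$ on $\A(z_0)$. Then $W=\Lc$ on $\I$ and, for every $K>0$, the saturated NSN strategy of level
\[
c^\star:=\min\{c\in\I\;;\;\Lc(c)\le K\}
\]
is optimal. One has $\Lc(c^\star)=K$ unless $c^\star$ is the least element of $\I$. If $\Lc(c^\star)=K$ and $\Phi$ vanishes on no non-empty open subset of $\A(z_0)$, the optimal control is unique.
\item Let $p\in\D_+$ be such that $\Phi(p)<0$ and $\I(p)$ has a least element. For every $z_0$ slightly before $p$ on its free orbit, there is a budget for which no saturated NSN strategy is optimal.
\item Let $z_0\in\D_+$ and suppose that $\Phi\le0$ on $\A(z_0)$. For every $K>0$, it is optimal to use $u=1$ until $H=V(z_0,K)$, and $u=0$ afterwards.
\end{enumerate}
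\end{theo}

\begin{proof}
1. Let $\eta$ be a $c$-trajectory from $z_0$, and let $Q$ contain it. One has $\eta\le\eta_c$, and the region between the two lies in $Q\cap\A(z_0)$. By \eqref{green}, $J(\eta)\ge\Lc(c)$. Hence $W=\Lc$, and optimality follows from \eqref{dual}. The assertion on $\Lc(c^\star)$ follows from the continuity of $W$.

Suppose that $\Lc(c^\star)=K$. Any optimal solution begins with a $c^\star$-trajectory $\eta$, which costs at least $K$. So it costs exactly $K$, and $u=0$ afterwards. If $\eta<\eta_{c^\star}$ at an interior point of continuity of $\eta$, the region between them contains an open set, on which $\Phi$ vanishes by \eqref{green}. When this is excluded, the two paths coincide, and so do the controls by Lemma \ref{lemab}.

2. Let $c:=\min\I(p)$. By Proposition \ref{propNSN}.2, the graph of $\eta_c$ starts at $p$. It ends on $\D_0$, so $c<H(p)$. Let $z_0\ne p$ precede $p$ on its free orbit, with $\Phi<0$ on the arc from $z_0$ to $p$, and let $Q$ contain this arc too. Then $c\in\I(z_0)$, with the same function $\eta_c$. Replace $\eta_c$ by the constant $b_0$ on $[a_0,a_0+\varepsilon)$. For small $\varepsilon$ this is a $c$-trajectory from $z_0$, and $\Phi<0$ in the region between the two, which has positive area. By \eqref{green}, $W(c)<\Lc(c)$.

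Take $K:=W(c)>0$. As $W$ is strictly decreasing, $V(z_0,K)=c$. The only saturated NSN strategy with peak $c$ is the one of level $c$, and it exceeds the budget.

3. Let $c:=V(z_0,K)$ and let $\eta$ be a cheapest $c$-trajectory. Apply $u=1$ from $z_0$ until the first time $T$ at which $H=c$, or $z\in\D_0$, or $T=K$. Let $Q$ contain both curves. The second one is a horizontal segment $[a_0,a_1]\times\{b_0\}$ with $a_1\le-c$. It lies below $\eta$, so $y\le c\le H$ on it, and it is contained in $\A(z_0)$. If $a_1<-c$, it does not meet $\D_0$, where $y=H$. Then $T=K$, and \eqref{green} gives
\[
K=\int_{a_0}^{a_1}\frac{da}{e(a,b_0)}\le\int_{a_0}^{a_1}\frac{da}{e(a,\eta(a))}<W(c)\le K,
\]
which is absurd. The segment is thus a $c$-trajectory of cost $T\le K$.
\end{proof}

Since $\A(z_0)\subset\Dp\cap\{y\le h_0\}$, the flux condition of \cite[Proposition 4.1]{MR} implies that of item 1. Items 1 and 2 combine into a characterization.

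\begin{coro}\label{iff}
Under Assumptions \ref{ass}, suppose that $\I(z_0)$ has a least element for every $z_0\in\D_+$. Then the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $z_0\in\D_+$ and every $K>0$, a saturated NSN strategy is optimal.
\item $\Phi\ge0$ on $\D_+$.
\end{enumerate}
The interval $\I(z_0)$ has a least element if $y$ can be kept at most $y_0$ with a finite budget, as in \cite{MR}, and also if the solution from $z_0$ with $u=1$ reaches $\D_0$.
\end{coro}

\begin{proof}
Only the last case needs an argument. Let $Q$ be the smallest upper set containing the solution with $u=1$ up to its first point on $\D_0$, whose abscissa we call $a_1$. By \eqref{ab}, a $c$-trajectory from $z_0$ could leave $Q$ only through this point. But the height there is $-a_1$, so reaching it implies $c\ge-a_1$, and $a$ cannot increase further. Hence $W\le K_1:=(a_1-a_0)/\min_Qe$ on $\I$. By \eqref{dual}, $V(z_0,K_1)$ is the least element of $\I$.
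\end{proof}

\begin{rem}\label{remloc}
There is also an obstruction for a fixed initial state. Suppose that $\Phi<0$ at a point $(a,\eta_c(a))$ with $a<-c$, near which $\eta_c$ is strictly increasing. Replacing $\eta_c$ by the constant $\eta_c(a)$ on $[a,a+\varepsilon)$ shows that $W(c)<\Lc(c)$. If $c$ is not the least element of $\I$, the continuity of $W$ gives $V(z_0,K)<c$ for all $K\ge\Lc(c)$. The strategy of level $c$ is then optimal for no budget.
\end{rem}

\section{The case of a flux of arbitrary sign}\label{secan}

In this section $f$ and $g$ are real analytic, and so are $H$, $\tau$, $e$ and $w$. Let $\Sigma$ be the set of zeros of $\Phi$ in $\{\Delta<0\}$ near which $\Phi$ does not vanish identically. By Puiseux's theorem, $\Sigma$ is locally a finite union of points and of curves with an injective analytic parameterization on a compact interval.

\begin{theo}\label{finite}
Let Assumptions \ref{ass} hold, with $f$ and $g$ analytic. For every compact set $X\subset\D_+$ and every $K_0>0$, there is an integer $N$ with the following property. For $z_0\in X$ and $0<K\le K_0$, problem \eqref{P} has an optimal solution for which $[0,+\infty)$ splits into at most $N$ intervals, on each of which
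\[
u=0,\quad\text{or}\quad u=1,\quad\text{or}\quad y=V(z_0,K),\quad\text{or}\quad z\in\Sigma .
\]
Moreover, $K\mapsto V(z_0,K)$ is analytic on $(0,K_0)$ outside a finite set.
\end{theo}

We say \emph{definable} for globally subanalytic, and we use the following facts \cite{vdD,vdDM}. Definable sets include the graphs of analytic functions restricted to compact boxes, and any set described from definable sets by a first-order formula is definable. Finitely many definable sets admit a common cylindrical decomposition into finitely many $C^1$ cells. A definable function of one variable is analytic outside a finite set.

In $\Rset^3$, we write $p\prec p'$ when $p_i<p_i'$ for $i=1,2,3$. A \emph{chain} is a set totally ordered by $\prec$. An \emph{increasing curve} is a continuous definable curve along which all coordinates increase strictly.

\begin{lem}\label{chain}
Let $(S_c)$ be a definable family of bounded subsets of $\Rset^3$, with a real parameter $c$. If no $S_c$ contains an increasing curve, the chains in $S_c$ have a cardinality bounded independently of $c$.
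\end{lem}

\begin{proof}
Decompose $\{(c,p)\,;\,p\in S_c\}$ into $C^1$ cells. Finitely many functions of $(c,p_1)$ occur: those that delimit the cells in the direction $p_2$, and those that give $p_3$ on the cells that are graphs over $(c,p_1)$. Refine the decomposition so that their derivatives in $p_1$ have constant sign. It suffices to show that the fibre $E$ of a cell at a value $c$ never contains two points $p\prec p'$.

Suppose that it does. The projection $E'$ of $E$ on the first two coordinates is then either the graph of a strictly increasing function, or an open set lying between the graphs of two continuous monotone functions $l<r$. In both cases $E'$ contains an increasing curve. If $E$ were a band over $E'$, a short piece of this curve would lift to an increasing curve in $E$. So $E$ is the graph of a function $F$ on $E'$.

In the first case, $F$ is strictly increasing along $E'$ because $p_3<p_3'$. Then $E$ is an increasing curve, which is excluded. In the second case, both partial derivatives of $F$ are non-positive, since otherwise a short segment of suitable positive slope would lift to an increasing curve. For small $\varepsilon>0$, follow the graph of $s\mapsto\max(p_2,l(s)+\varepsilon)$ over $[p_1,p_1']$, and then go up to $(p_1',p_2')$. Both coordinates are non-decreasing along this curve. It stays in $E'$, because the monotone function $r$ exceeds $p_2$ at both ends. Hence $p_3'\le p_3$, a contradiction.
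\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $Q$ be a compact upper set containing the compact set of Lemma \ref{lemW}.2, and use the coordinates of Lemma \ref{lemab}. Let $z_0\in X$, $K\le K_0$ and $c:=V(z_0,K)$.

\medskip
\emph{Step 1: choice of the solution.} The cheapest $c$-trajectories from $z_0$ lie in $Q$. We regard them as functions on $[a_0,-c]$, up to null sets. The maximum and the minimum of two of them are $c$-trajectories, and
\[
J(\max(\eta_1,\eta_2))+J(\min(\eta_1,\eta_2))=J(\eta_1)+J(\eta_2),
\]
so both are cheapest too. By dominated convergence, so is the limit of a non-decreasing sequence of cheapest ones. Take a sequence that maximizes $\int\eta\,da$ among them, and pass to the limit of its successive maxima. This limit is the highest of the cheapest $c$-trajectories. Let $\Cc$ be its path. Continued with $u=0$, it is optimal for \eqref{P}. Splicing shows that it has the following property.
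\begin{itemize}
\item[$(*)$] A path in $\M_c$ that joins two points of $\Cc$ costs at least as much as the part of $\Cc$ between them. If it costs the same, it lies below that part.
\end{itemize}

\emph{Step 2: localization.} Cover $Q$ by finitely many small closed rectangles $P\subset\Omega$ of the $(a,b)$ plane, each contained in a square of the $(x,y)$ plane on which $\Delta<0$. By monotonicity, $\Cc\cap P$ is a path. It suffices to bound the number of its arcs by a constant that depends only on $P$. We fix $P$ and write $\Cc$ for $\Cc\cap P$.

Near $P$, replace $b$ by the value of $\tau$ at $(a_P,b)$, where $a_P$ is a fixed abscissa of $P$. This increasing change of $b$ preserves paths, rectangles and the form of \eqref{green}. The new coordinates are analytic, because horizontal lines solve the analytic equation $d\tau/da=w/e$.

Cover $\Sigma\cap P$ by finitely many points and parameterized curves of $\Sigma$, as above, and put $Z_c:=P\cap(\Sigma\cup\{y=c\})$. Take a cell decomposition in the variables $(c,a,b)$ that is compatible with $P$, with these pieces of $\Sigma$, with $\{y=c\}$ and with $\{a=-c\}$, and refine it according to the signs of the derivatives in $a$. For each $c$, a bounded number of vertical lines then cut $P$ into open \emph{strips}. In each strip, $Z_c$ is a disjoint union of graphs of continuous functions $\Gamma_j(c,\cdot)$, each strictly increasing or non-increasing. The index $j$ ranges over a fixed finite set.

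By an \emph{arc} we mean a vertical segment, a horizontal segment, or a connected piece of the closure of a strictly increasing graph $\Gamma_j(c,\cdot)$. There are thus finitely many types of arcs. The cost of an arc of a given type is a definable function of $c$ and of its end points. Indeed, it is zero on vertical segments. On horizontal segments it is given by a primitive of $1/e$ in $a$, and on $\{y=c\}$ by a primitive of $f_2/\Delta$ in $x$; both are analytic. On a curve of $\Sigma$, it is given by a primitive of $da/e$, which is analytic in the parameter of the curve.

Call a path \emph{short} if it lies in $P\cap\M_c$ and has at most three arcs. Call a short path \emph{rigid} if it satisfies $(*)$, in place of $\Cc$, against all short paths. Rigidity is a definable condition, and the short subpaths of $\Cc$ are rigid. Moreover,
\begin{equation}\label{cross}
\text{two rigid paths with two common points coincide between them,}
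\end{equation}
since the two parts have the same cost and each lies below the other.

\medskip
\emph{Step 3: counting segments.} Call a non-trivial vertical segment of $\Cc$ \emph{flanked} if it is immediately preceded and followed in $\Cc$ by non-vertical arcs. Define flanked horizontal segments in the same way. We claim that the number of flanked segments is bounded in terms of $P$ only.

Fix two non-vertical types. Let $S_c$ be the set of triples $(a,b_-,b_+)$ with $b_-<b_+$ such that, for some $\varepsilon>0$, there is a rigid path made of an arc of the first type over $[a-\varepsilon,a]$, the segment $\{a\}\times[b_-,b_+]$, and an arc of the second type over $[a,a+\varepsilon]$. The family $(S_c)$ is definable. We choose $\varepsilon$ definably, as half the supremum of its possible values.

Suppose that $S_c$ contains an increasing curve. On some piece of it, $\varepsilon$ is continuous. So we can find two triples $(a,b_-,b_+)\prec(a',b_-',b_+')$ in $S_c$ with $b_-'<b_+$, and with $a'-a$ smaller than both values of $\varepsilon$. The two rigid paths have a common point of abscissa $a$: it is $(a,b_-')$ if the first type is horizontal, and $(a,b_-)$ otherwise. They also have a common point of abscissa $a'$: it is $(a',b_+)$ if the second type is horizontal, and $(a',b_+')$ otherwise. But over $(a,a')$, the first path has $b\ge b_+$ and the second has $b\le b_-'<b_+$. This contradicts \eqref{cross}.

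Lemma \ref{chain} therefore applies. The flanked vertical segments of $\Cc$ whose neighbours have the given types form a chain in $S_c$, so their number is bounded. The argument uses only definability and \eqref{cross}. Exchanging $a$ and $b$ thus gives the bound for horizontal segments.

\medskip
\emph{Step 4: the path $\Cc$ away from $Z_c$.} Consider a strip that meets $\Cc$. There $H>c$, so $\M_c$ does not meet $\D_0$, and its boundary lies in $\{y=c\}$. Hence a connected subset of the strip that avoids $Z_c$ and meets $\Cc$ is contained in $\M_c$. On such a set $\Phi$ is positive, negative, or identically zero. The last case occurs only if $\Phi=0$ on $P$, and then $\Sigma\cap P$ is empty.

Take a small rectangle around a point of $\Cc\setminus Z_c$ in the strip, and consider the paths joining the two ends of $\Cc$ in this rectangle. If $\Phi\ge0$, the path that goes up and then right is the highest one, and it is cheapest by \eqref{green}. If $\Phi<0$, the path that goes right and then up is the only cheapest one. By $(*)$, $\Cc$ coincides with this path. Consecutive corners of a staircase are of opposite kinds. So a connected piece of $\Cc\setminus Z_c$ in the strip consists of at most two segments: up and then right if $\Phi\ge0$, right and then up if $\Phi<0$.

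\medskip
\emph{Step 5: the path $\Cc$ near $Z_c$.} Let $p$ be a point of $\Cc$ in the strip that lies on a graph $\Gamma$ of $Z_c$. Let $U$ be a closed rectangular neighbourhood of $p$ in the strip that meets no other graph. We claim that $(\Cc\cap U)\setminus\Gamma$ has finitely many components. With Step 4, this shows that $\Cc\cap U$ has finitely many arcs.

If $\Gamma$ is non-increasing, the claim holds because $b-\Gamma(a)$ is non-decreasing along $\Cc$. Let $\Gamma$ be strictly increasing. All components except at most two have both ends on $\Gamma$, and we call these \emph{excursions}. By Step 4, an excursion has exactly one corner. If it lies below $\Gamma$, it goes right and then up, so $\Phi<0$ on it. If it lies above $\Gamma$, it goes up and then right, so $\Phi\ge0$ on it. In the latter case $y$ increases along the first leg and remains at most $c$. So $\Gamma$ is not in $\{y=c\}$, hence $\Gamma\subset\Sigma$, and $\Phi>0$ on the excursion.

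The ends of an excursion are isolated in $\Cc\cap U\cap\Gamma$. To see this, consider an upper excursion from $(a_1,b_1)$ to $(a_2,b_2)$. Suppose that later points $(a',b')$ of $\Cc\cap U\cap\Gamma$ tend to $(a_2,b_2)$; they satisfy $b'>b_2$. Replace the part of $\Cc$ from $(a_1,b_1)$ to $(a',b')$ by the path that goes up and then right. This path lies in $\M_c$, because the part of $U$ strictly above $\Gamma$ is connected, avoids $Z_c$ and meets $\Cc$. By \eqref{green}, the cost decreases by
\[
\int_{a_1}^{a_2}\!\!\int_{b_2}^{b'}\varrho\,db\,da+O\big((a'-a_2)(b'-b_2)\big)
=(b'-b_2)\Big(\int_{a_1}^{a_2}\varrho(a,b_2)\,da+o(1)\Big).
\]
This is positive when $(a',b')$ is close to $(a_2,b_2)$, which contradicts $(*)$. If earlier points $(a',b')$ tend to $(a_1,b_1)$, the same replacement between $(a',b')$ and $(a_2,b_2)$ saves $(a_1-a')\big(\int_{b_1}^{b_2}\varrho(a_1,b)\,db+o(1)\big)>0$. For a lower excursion, use the paths that go right and then up; the integrals of $-\varrho$ along its two legs play the same role.

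Consequently, all excursions but finitely many are immediately preceded and followed by other excursions. Each of these neighbours has a horizontal leg, so the vertical leg of such an excursion extends to a flanked vertical segment. A vertical segment meets $\Gamma$ at most once, so it contains the vertical legs of at most two excursions. By Step 3 the excursions are finite in number, as claimed.

\medskip
\emph{Step 6: conclusion.} By Steps 4 and 5, the part of $\Cc$ in a strip is a locally finite succession of maximal arcs. Two arcs on graphs $\Gamma_j$ cannot be consecutive, since the graphs are disjoint. Every vertical or horizontal arc, other than a first or a last one, is flanked. Step 3 thus bounds the number of arcs in each strip. The number of strips is bounded, and each separating line carries at most one vertical segment. This gives the integer $N$.

It follows that $V(z_0,K)$ is the least $c$ for which there is a $c$-trajectory from $z_0$ of cost at most $K$ that consists of a bounded number of arcs, each in one of the rectangles. So $V(z_0,\cdot)$ is definable on $(0,K_0]$, and hence analytic outside a finite set.
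\end{proof}

\section{Application to Kolmogorov dynamics}\label{secK}

As in \cite{MR}, we specialize to the systems
\begin{equation}\label{kol}
\dot x=-(\phi_1-\phi_2u)\,x,\qquad \dot y=(\phi_3-\phi_4u)\,y
\end{equation}
on $\D=(0,+\infty)^2$, where the $\phi_i$ are $C^1$ functions of $(x,y)$. Solutions are still supposed to exist for all $t\ge0$. We put $\delta:=\phi_2\phi_3-\phi_1\phi_4$, so that $\Delta=\delta xy$.

\begin{hypos}\label{hyp}\leavevmode
\begin{enumerate}[label=\roman*.]
\item The function $\phi_3$ has the sign of $x-x_h(y)$, for a continuous positive function $x_h$, and $\partial_x\phi_3>0$ where $\phi_3=0$.
\item On $\{\phi_3\ge0\}$, one has $\phi_1>0>\delta$, the function $\phi_2-\phi_1$ is bounded above, and $\phi_4$ is bounded above on bounded subsets.
\item Free solutions are bounded.
\end{enumerate}
\end{hypos}

The SIR, Monod and Contois models of \cite{MR} satisfy these hypotheses.

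\begin{prop}\label{propK}
Hypotheses \ref{hyp} imply Assumptions \ref{ass}. A saturated NSN strategy is then optimal for every $z_0\in\D_+$ and every $K>0$ if
\begin{equation}\label{condK}
y\,\partial_y(\phi_3/\delta)\ge x\,\partial_x(\phi_1/\delta)\quad\text{on }\D_+ .
\end{equation}
If moreover $\phi_4\ge\phi_3$ on $\D_+$, this strategy is the NSN one, and condition \eqref{condK} is also necessary.
\end{prop}

\begin{proof}
Assumptions \ref{ass}.i and ii are immediate. Consider a solution with $\|u\|_1<+\infty$ that stays in $\D_+$, and suppose first that $y$ is bounded. For some constant $M$ one has $\dot x\le Mux$, so $x$ is bounded. Then $\dot y\ge-M'uy$, so $y$ stays away from $0$, and so does $x>x_h(y)$. The solution thus remains in a compact subset of $\Dp$. There $\dot x\le-\varepsilon+M''u$ for some $\varepsilon>0$, which is impossible for all times.

In particular, free solutions from $\D_+$ reach $\D_0$. This is all that the construction of $H$ and Lemma \ref{leme} need from Assumption \ref{ass}.iii. Hence $y\le H\le h_0$ along any solution that stays in $\D_+$. The previous argument then applies to all of them, which proves Assumption \ref{ass}.iii.

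One has $xy\,\Phi=y\,\partial_y(\phi_3/\delta)-x\,\partial_x(\phi_1/\delta)$, so sufficiency follows from Theorem \ref{main}. If $\phi_4\ge\phi_3$ on $\D_+$, the control $u=\phi_3/\phi_4$ holds $y$ at $y_0$. It gives $\dot x=x\delta/\phi_4<0$ on $[x_h(y_0),x_0]$, so $\D_0$ is reached in finite time. Thus $y_0\in\I(z_0)$, and we conclude with Corollary \ref{iff} and Proposition \ref{propNSN}.1.
\end{proof}

\begin{example}[State-dependent transmission]
On the triangle $\D=\{x>0,\ y>0,\ x+y<1\}$, consider
\[
\dot x=-(1-\bar uu)\beta(x,y)xy,\qquad \dot y=(1-\bar uu)\beta(x,y)xy-\gamma y,
\]
where $\beta$ is positive and $C^1$ on the closed triangle, $\gamma>0$, and $\bar u\in(0,1]$ is the strongest feasible intervention. Let $R:=\beta x/\gamma$, and assume that $\partial_xR>0$ where $R=1$. One finds
\[
\Delta=-\bar u\gamma^2Ry^2,\qquad \Phi=\frac{R(R-1)-y\,\partial_yR}{\bar u\gamma R^2y^2}.
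\]
In $\D_+$ one has $\dot y\ge-Muy$, so a finite budget keeps $y$ away from $0$. Since $\dot x+\dot y=-\gamma y$, the solution must leave $\D_+$. Assumptions \ref{ass} are thus satisfied. A saturated NSN strategy is optimal for all $z_0\in\D_+$ and all $K$ if
\[
y\,\partial_yR\le R(R-1)\quad\text{wherever }R>1 .
\]
It also minimizes the budget for a prescribed peak $c\in\I$, since $W=\Lc$. For $\bar u=1$, holding $y$ at $y_0$ gives $\dot x=-\gamma y_0$, so $y_0\in\I$ and the condition is necessary as well. In comparison, \cite[Theorem 2.3]{ACCFP} assumes $\bar u=1$, $\beta\in C^2$, and $\partial_yR\le0<\partial_xR$ everywhere.
\end{example}

\begin{example}[Ongoing vaccination]
Let $\beta,\gamma,\nu$ be positive constants and
\[
\dot x=-(1-u)\beta xy-\nu x,\qquad \dot y=(1-u)\beta xy-\gamma y .
\]
Hypotheses \ref{hyp} hold with $\phi_4>\phi_3$, so $\I=[y_0,h_0]$. One has
\[
\Delta=-\beta xy(\nu x+\gamma y),\qquad
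\Phi=\frac{\beta(\gamma-\nu)-\gamma^2/x-\nu^2/y}{\beta(\nu x+\gamma y)^2}.
\]
On $\D_0=\{x=\gamma/\beta\}$, the numerator equals $-\beta\nu-\nu^2/y<0$. By \eqref{Bprime}, $\eta_c=B_c$ is strictly increasing. Remark \ref{remloc}, applied near the end of its graph, excludes every level $c\in(y_0,h_0)$. The level $h_0$ is excluded by the continuity of $W$. Therefore, however small $\nu$ is, \emph{no NSN strategy is optimal for any $z_0\in\D_+$ and any $K\in(0,\Lc(y_0))$}. For $\nu=0$, it is always optimal \cite{MR22}.

If $\nu\ge\gamma\big(1-\gamma/(\beta x_0)\big)$, then $\Phi<0$ for $x\le x_0$, hence on $\A(z_0)$. An immediate full intervention is then optimal, by Theorem \ref{main}.3. For all values of the parameters, Theorem \ref{finite} gives an optimal solution with finitely many arcs.
\end{example}

\begin{example}[Treatment with congestion]
Arcs in $\Sigma$ cannot be omitted from Theorem \ref{finite}. With positive constants $\beta,\gamma,r,m$, consider
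\[
\dot x=-\beta xy,\qquad \dot y=\beta xy-\gamma y-\frac{ry}{1+(y/m)^2}\,u .
\]
Hypotheses \ref{hyp} hold with $x_h=\gamma/\beta$, and $H=y+x-x_h-x_h\log(x/x_h)$. Thus $e=ry/(1+(y/m)^2)$, whose maximum $rm/2$ is attained only at $y=m$. By \eqref{de}, $\Sigma\cap\D_+$ is the line $y=m$. A $c$-trajectory costs at least $2(h_0-c)/(rm)$, with equality only if the control acts exclusively on this line.

Suppose that $y_0\le m$, $r\ge2(\beta x_0-\gamma)>0$ and $0<K<2(h_0-m)/(rm)$. Then one can wait until $y=m$, hold this value with $u=2(\beta x-\gamma)/r$ until the budget is spent, and release the control. This attains the lower bound, so
\[
V(z_0,K)=h_0-\tfrac12\,rmK>m .
\]
Every optimal solution thus spends the whole budget on $\Sigma$, strictly below its peak.
\end{example}

\end{document}
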